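# THE X-GREEDY ALGORITHM FOR DICTIONARIES CLOSED UNDER TRUNCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, $p\ne2$, and let the weakness parameters $t_n>1$ satisfy $\sum(t_n-1)<\infty$. We characterize the families of sets such that the X-Greedy Algorithm with these parameters converges in $L_p$ for every dictionary closed under restriction to those sets. In an $\ell_p$-sum of smooth finite-dimensional spaces over a countable partial order, the lower sets form such a family exactly when the order contains no copy of $\mathbb Q$. We also show that closure under the Haar basis projections does not guarantee convergence in $L_p(0,1)$.

## 1. Introduction

Accounts of greedy approximation can be found in [T1, T2]. In Hilbert space the Pure Greedy Algorithm converges for every dictionary, weakly by Huber [H] and in norm by Jones [J]. Its Banach space analogue, the X-Greedy Algorithm (XGA), can diverge in a smooth space, as Livshits [L] showed. It converges weakly in uniformly smooth spaces with the WN property [DKSTW]. In $L_p$ the Dual Greedy Algorithm always converges [GK], while the same question for the XGA is recorded as open in [DOSZ].

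Causey, Dilworth, Gogyan and Kutzarova [CDGK] obtained norm convergence from a hypothesis on the dictionary. They work in an $\ell_p$-sum of smooth finite-dimensional spaces, allow summable errors, and take a dictionary of finitely supported vectors which is closed under restriction to the initial segments of $\mathbb N$. Which property of the initial segments is responsible? Would the final segments serve as well, or the initial segments of $\mathbb Z$, $\mathbb Q$ or $(0,1)$?

We answer this for arbitrary families of sets in a $\sigma$-finite measure space. Theorem 1 gives a condition on the family which is sufficient for convergence with summable errors when $1<p<\infty$, and necessary when $p\neq2$. The final segments of $\mathbb N$ and the initial segments of $\mathbb Z$ satisfy it. The initial segments of $\mathbb Q$ and $(0,1)$ do not.

The dyadic application in [CDGK] is a discrete form of Livshits's convergence theorem for the indicators of dyadic intervals in $L_p(0,1)$. That dictionary is closed under the Haar basis projections, so one might hope that the theorem of [CDGK] holds for the Haar basis. Theorem 2 shows that it fails for every $p\ne2$.

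Both negative results start from a divergent run of the XGA in $\ell_p$. We know of no published example, so we construct one in Section 4. Carrying the residual to infinity by many small steps with summable loss is an idea familiar from the Hilbert space examples of Livshits and Temlyakov [LT].

## 2. Definitions and main result

All spaces are real and $1<p<\infty$. A *dictionary* is a set $D\subset X$ with dense linear span. Put $\sigma_1(x)=\inf\{\|x-\lambda d\|:d\in D,\lambda\in\mathbb R\}$. Following [CDGK], a *run* with weakness parameters $t_n>1$ is a sequence $(x_n)_{n\ge0}$ such that $x_n-x_{n+1}\in\mathbb RD$ and

(i) $\|x_{n+1}\|\le\frac12\|x_n\|$ if $\sigma_1(x_n)=0$;

(ii) $\|x_{n+1}\|\le\min\{\|x_n\|,t_{n+1}\sigma_1(x_n)\}$ otherwise.

It *converges* if $\|x_n\|\to0$. It is a run of the XGA if $\|x_{n+1}\|=\sigma_1(x_n)$ for all $n$. Best approximations are then required to exist only along the run.

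Let $(\Omega,\Sigma,\mu)$ be $\sigma$-finite, let $(\Omega_k)$ be a countable measurable partition, and let $F_k$ be nonzero smooth finite-dimensional spaces. Set
$$X=\Big(\sum_k L_p(\Omega_k;F_k)\Big)_{\ell_p}.$$
This includes $L_p(\mu)$ and the spaces of [CDGK]. We write $|x|$ for the pointwise norm.

Let $\mathcal A\subset\Sigma$. A dictionary is *$\mathcal A$-invariant* if $1_Ad\in\mathbb RD$ for all $d\in D$ and $A\in\mathcal A$. We always assume that $\mathcal A$ contains $\Omega$ and is closed under finite intersections, since adding these sets does not change the invariant dictionaries. For $f\in L_1(\mu)$ put
$$f(A)=\int_Af\,d\mu,\qquad \|f\|_{\mathcal A}=\sup_{A\in\mathcal A}|f(A)|.$$
Call $\mathcal A$ *confining* if no sequence of disjointly supported probability densities is Cauchy for $\|\cdot\|_{\mathcal A}$.

**Theorem 1.** *Fix $t_n>1$ with $\sum(t_n-1)<\infty$.*

(a) *If $\mathcal A$ is confining, then every run converges for every $\mathcal A$-invariant dictionary in $X$.*

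(b) *If $\mathcal A$ is not confining and $p\ne2$, then some $\mathcal A$-invariant dictionary in $X$ has a divergent run.*

We use the following notation in the proofs. Let $J$ be the derivative of $\|\cdot\|^p/p$. It acts pointwise, $|Jx|=|x|^{p-1}$, and $\langle Jx,h\rangle=\int Jx\cdot h$. Put
$$B(x,h)=\|x+h\|^p-\|x\|^p-p\langle Jx,h\rangle.$$
This is the integral of a nonnegative function, so it can be bounded below on any part of $\Omega$. The *gain* of $d$ at $x$ is
$$G(x,d)=\sup_\lambda\big(\|x\|^p-\|x-\lambda d\|^p\big)=\sup_\lambda\big(p\lambda\langle Jx,d\rangle-B(x,-\lambda d)\big).\tag{1}$$

## 3. Convergence

By a change of density we may assume in this section that $\mu(\Omega)=1$. The first lemma is the usual disjointification [KP].

**Lemma 1.** *If probability densities $g_j$ tend to zero in measure and are Cauchy for $\|\cdot\|_{\mathcal A}$, then $\mathcal A$ is not confining.*

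**Proof.** There are sets $S_j$ with $\mu(S_j)\to0$ and $g_j(S_j)\to1$. Pass to a subsequence with $g_j(S_i)<2^{-i}$ for $i>j$. The normalized restrictions of $g_j$ to $S_j\setminus\bigcup_{i>j}S_i$ are disjoint, and they differ from $g_j$ by $o(1)$ in $L_1$. □

The second lemma says that a confining family also detects oscillation. Its proof combines the weak regularity argument of Frieze and Kannan [FK] with a Riesz product.

**Lemma 2.** *Let $\mathcal A$ be confining and let $(f_n)$ be bounded in $L_{p'}(\mu)$, where $p'=p/(p-1)$. If $\|f_n1_E\|_{\mathcal A}\to0$ for every $E\in\Sigma$, then $\|f_n\|_1\to0$.*

**Proof.** Suppose not. By uniform integrability we can choose $M>0$ and a subsequence along which $|f_n|-2(|f_n|-M)_+$ converges weakly to a function $\bar f$ with positive integral. Choose $\eta>0$ such that $E_0=\{\bar f>\eta\}$ has positive measure, and put $c=(\eta/2M)^2$.

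We claim that for each $E\subset E_0$ of positive measure and each $\epsilon>0$ there is a simple function $u$ supported on $E$ with
$$|u|\le1,\qquad\int u=0,\qquad\|u\|_{\mathcal A}\le\epsilon,\qquad\int u^2\ge c\mu(E).\tag{2}$$
Let $s_n=1_E\operatorname{sign}f_n$. For a finite partition $\pi$ of $E$, let $\mathbb E_\pi$ denote averaging over its parts. Start from the trivial partition, and refine $\pi$ by a set $A\in\mathcal A$ whenever $|\int_A(s_n-\mathbb E_\pi s_n)|>\epsilon$. Each refinement increases $\|\mathbb E_\pi s_n\|_2^2$ by at least $\epsilon^2$. The process therefore stops at some $\pi_n$ after at most $\epsilon^{-2}$ steps, and $u_n=\frac12(s_n-\mathbb E_{\pi_n}s_n)$ has the first three properties in (2).

By inclusion and exclusion, $\mathbb E_{\pi_n}s_n$ is a linear combination of functions $1_{A\cap E}$, $A\in\mathcal A$, whose coefficients have absolute sum at most $4^{1/\epsilon^2}$. Hence $\int f_n\mathbb E_{\pi_n}s_n\to0$, and
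$$\int_E|f_n|+o(1)=2\int f_nu_n\le2M\int|u_n|+2\int_E(|f_n|-M)_+.$$
Thus $2M\int|u_n|\ge\eta\mu(E)$ for large $n$. The Cauchy–Schwarz inequality completes the proof of (2).

Put $g_0=1_{E_0}/\mu(E_0)$. Given a simple density $g_j$ supported on $E_0$, apply (2) on each set where $g_j$ takes a fixed positive value, and add the results. For small $\epsilon$ this gives a function $u$ with $\|g_ju\|_{\mathcal A}\le2^{-j}$, and $g_{j+1}=g_j(1+u)$ is again a simple density. Since $\sqrt{1+u}\le1+u/2-u^2/16$ on $[-1,1]$,
$$\int\sqrt{g_{j+1}}\le(1-c/16)\int\sqrt{g_j}.$$
So $(g_j)$ is Cauchy for $\|\cdot\|_{\mathcal A}$ and tends to zero in measure, contrary to Lemma 1. □

**Proof of Theorem 1(a).** Suppose that $\|x_n\|\downarrow L>0$. Then (i) occurs only finitely often. Put $G_n=\sup_{d\in D}G(x_n,d)$. For large $n$, (ii) gives
$$G_n\le\|x_n\|^p-\|x_{n+1}\|^p+(1-t_{n+1}^{-p})\|x_0\|^p,$$
so $\sum G_n<\infty$.

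For $A\in\mathcal A$ the vector $1_A(x_n-x_{n+1})$ lies in $\mathbb RD$. Subtracting it from $x_n$, and adding it to $x_{n+1}$, we obtain
$$-G_{n+1}\le\int_A\big(|x_n|^p-|x_{n+1}|^p\big)\le G_n.$$
The upper bound is essentially the comparison used in [CDGK]. The two bounds together show that $|x_n|^p$ is Cauchy for $\|\cdot\|_{\mathcal A}$.

For fixed $d\in X$ we have $\sup_nB(x_n,\lambda d)=o(\lambda)$ as $\lambda\to0$. Indeed, each $L_p(\Omega_j;F_j)$ is uniformly smooth, by duality and Day's theorem [D] that $L_{p'}$ with values in a uniformly convex space is uniformly convex. This handles $\Omega_1\cup\dots\cup\Omega_k$. Its complement $\Omega'$ contributes at most $2p(\|x_0\|+\|d\|)^{p-1}|\lambda|\|1_{\Omega'}d\|$ for $|\lambda|\le1$, and $\|1_{\Omega'}d\|\to0$ as $k\to\infty$.

For $d\in D$ and $\lambda>0$, applying (1) to the vectors $1_Ad$ gives
$$p\lambda\|Jx_n\cdot d\|_{\mathcal A}\le G_n+\max_\pm B(x_n,\pm\lambda d).$$
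Hence $\|Jx_n\cdot d\|_{\mathcal A}\to0$. By linearity and density this holds for all $d\in X$.

Lemma 2 now applies to $f_n=Jx_n\cdot(z1_{\Omega_k})$ for each $z\in F_k$. Letting $z$ run through a basis of $F_k$, we get $\int_{\Omega_k}|x_n|^{p-1}\to0$ for each $k$. Thus the densities $|x_n|^p/\|x_n\|^p$ tend to zero in measure, contrary to Lemma 1. □

## 4. Divergence

In this section $p\ne2$. Put $q=\min(p,2)$ and $\bar q=\max(p,2)$. Fix $\beta\in(1/\bar q,1/q)$, and then $\alpha>0$ with
$$\beta\bar q-2\alpha>1,\qquad\kappa:=1-\beta q-2\alpha\bar q>0.\tag{3}$$
In particular $2\alpha<\min(\beta,1/2)$. Let $c_n=1/(n\log^2n)$ and $i(n)=\lfloor n^\alpha\rfloor$.

A *cell* is the $L_p$ space of a finite cube $\{-1,1\}^S$ with uniform probability. Its *signs* are the coordinate functions. Let $Z=U\oplus_pV\oplus_pW$, where each summand is the $\ell_p$-sum of the following cells:

- $U$ has, for each $n\ge2$, a cell with one sign $\varphi_n$;
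- $V$ has, for each $k\ge1$, a cell with one sign $e_k$ and a cell with two signs $\zeta_k,\zeta_k'$;
- $W$ has, for each $i\ge2$, a cell $W_i$ with the sign $\xi_i$ and the signs $\varepsilon_n$ with $i(n)=i$.

We use only finite linear combinations of signs. Deleting signs from such a vector does not increase its norm, and $\langle Jy,\varepsilon\rangle=0$ if the sign $\varepsilon$ does not occur in $y$.

Fix a Lipschitz curve $v:[1,\infty)\to V$ such that
$$\|v(t)\|=1,\qquad v(k)=e_k,\qquad v([k,k+1])\subset\operatorname{span}\{e_k,\zeta_k,\zeta'_k,e_{k+1}\}.\tag{4}$$
Normalized segments will do here. A special curve is needed only in Section 6. Call an operator $Q$ *admissible* if it deletes some signs of $V$, keeps all other signs, and satisfies $\langle Jv(t),Qv'(t)\rangle=0$ almost everywhere. The identity is admissible.

For an interval $I$ let $\chi_I(s)=(1-\operatorname{dist}(s,I))_+$. Put $\psi_i=\chi_{[i,i+1]}$ if $p<2$, and $\psi_i=\chi_{[i/2,2i]}-\chi_{[i,i+1]}$ if $p>2$. For large $n$ define
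$$v_n=v(\log_2n),\qquad w_n=n^{-\beta}\varepsilon_n+\sum_ii^{-2}\psi_i(n^\alpha)\xi_i,\qquad y_n=c_n^{1/p}\varphi_n+v_n+w_n.$$
Here $v_n$ carries almost all of the norm. The term in $U$ will give the step from $y_n$ to $y_{n+1}$ a gain of order $c_n$. The term in $W$ will make that step unprofitable at distant times.

The vector $w_n$ uses $W_i$ only if $n^\alpha/3\le i\le3n^\alpha$. The vector $v_n$ shares no cell with $v_m$ or $v_{m+1}$ unless $m/n\in[1/5,5]$. Consequently, if $y_n$ shares a cell with $y_m$ or $y_{m+1}$, then $m/n$ lies between two fixed positive constants. We denote this by $m\asymp n$. All estimates below are uniform in such $m$ and in the deletions involved.

We have $\|w_n\|=O(n^{-\alpha})$, so $\|y_n\|\to1$. For every operator $K$ that deletes signs,
$$\langle Jw_n,K(w_m-w_{m+1})\rangle=o(c_n)\qquad(m\asymp n).\tag{5}$$
Indeed, the part of $w_m-w_{m+1}$ spanned by the $\xi_i$ has norm $O(1/n)$, and so contributes $O(n^{-1-\alpha(p-1)})$. The only other possible contribution is $\pm\langle Jw_n,n^{-\beta}\varepsilon_n\rangle$. For $p>2$ this pairing equals $n^{-\beta p}$. For $p<2$ it equals
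$$\tfrac12n^{-\beta}\big((a+n^{-\beta})^{p-1}-(a-n^{-\beta})^{p-1}\big)=O(n^{2\alpha-2\beta}),\qquad a=i(n)^{-2}.$$
Both are $o(c_n)$ by (3).

The map $J$ is Hölder of order $q-1$ on the unit ball of $Z$. For admissible $Q$ we have $\langle Jv_n,Qv'(t)\rangle=\langle Jv_n-Jv(t),Qv'(t)\rangle$. Integrating from $\log_2m$ to $\log_2(m+1)$ gives
$$\langle Jv_n,Q(v_m-v_{m+1})\rangle=O(n^{-1-\alpha(q-1)})=o(c_n)\qquad(|m^\alpha-n^\alpha|\le2).\tag{6}$$

Now put
$$\rho_n=\frac{\langle Jy_{n+1},y_n\rangle}{\|y_{n+1}\|^p},\qquad d_n=y_n-\rho_ny_{n+1}.$$
By (5) and (6), $\langle Jy_{n+1},y_{n+1}-y_n\rangle=c_{n+1}+o(c_n)$. Hence $1-\rho_n=(1+o(1))c_n$.

Since $\langle Jy_{n+1},d_n\rangle=0$, we have $G(y_{n+1},d_n)=0$, and $\|y_n-\lambda d_n\|$ is least at $\lambda=1$. Estimating $B$ on $U$ alone gives
$$G(y_n,d_n)=B(\rho_ny_{n+1},d_n)\ge c_n+(p-1)\rho_n^pc_{n+1}=(p+o(1))c_n.\tag{7}$$

**Lemma 3.** *There is $N$ such that, for $m,n\ge N$ with $m\notin\{n-1,n\}$ and every admissible $Q$,*
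$$G(y_n,Qd_m)\le(p-\tfrac12)c_n\le G(y_n,d_n).$$

**Proof.** The second inequality follows from (7). For the first, put $d=Qd_m$. We may assume $m\asymp n$, since otherwise the gain is zero. Neither $\varphi_m$ nor $\varphi_{m+1}$ occurs in $y_n$. Thus $B(y_n,\lambda d)\ge c_m|\lambda|^p$ and, by (5),
$$\langle Jy_n,d\rangle=\langle Jv_n,Q(v_m-v_{m+1})\rangle+(1-\rho_m)\langle Jv_n,Qv_{m+1}\rangle+o(c_n).\tag{8}$$

*Case 1: $|m^\alpha-n^\alpha|\le2$.* Here $c_m=(1+o(1))c_n$, and (6) bounds the modulus of (8) by $(1+o(1))c_n$. As $\max_{\lambda\ge0}(p\lambda-\lambda^p)=p-1$, the gain is at most $(p-1+o(1))c_n$.

*Case 2: $m/n\notin[1/5,5]$.* The first two terms on the right of (8) vanish, so the gain is $o(c_n)$.

*Case 3: neither holds.* Let $i=i(m)$. Since $5^\alpha<3/2$, we have $n^\alpha\in[i/2,2i]\setminus(i-1,i+2)$. The component of $y_n$ in $W_i$ is therefore $0$ if $p<2$, and $i^{-2}\xi_i$ if $p>2$. The component of $d$ in $W_i$ contains the term $m^{-\beta}\varepsilon_m$, so its $L_q$ norm is at least $m^{-\beta}$. For $p>2$, Bernoulli's inequality gives $|1+b|^p-1-pb\ge b^2$. In both cases, estimating on $W_i$,
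$$B(y_n,\lambda d)\ge i^{-2(\bar q-2)}m^{-\beta q}|\lambda|^q\ge m^{-1+\kappa}|\lambda|^q.$$
Since (8) is $O(1/m)$, the gain is $O(m^{-1-\kappa/(q-1)})=o(c_n)$. □

Increase $N$ so that $\|y_n\|\le2$ and $1/2<\rho_n<1$ for $n\ge N$. Put $R_N=1/2$, $R_{n+1}=\rho_nR_n$ and $z_n=R_ny_n$. Then $z_n-z_{n+1}=R_nd_n$ and $\|z_n\|\le1$. Since $\sum c_n<\infty$, we have $\inf\|z_n\|>0$. For all $m,n\ge N$,
$$G(z_n,z_m-z_{m+1})\le\Delta_n:=\|z_n\|^p-\|z_{n+1}\|^p,\qquad\Delta_n>0.\tag{9}$$

**Proof of Theorem 1(b).** Renumber $(z_n)$ from $n=0$. The space $Z$ is an atomic $L_p$ space, and we identify it coordinatewise with the span of the odd coordinates of $\ell_p$. Each $z_n$ has finite support, and each coordinate belongs to only finitely many of these supports. Put
$$\eta_n=\min\{\Delta_n,(1-t_{n+1}^{-p})\|z_{n+1}\|^p\}>0.$$
Say that $j$ is *linked* to $n$ if $j\in\operatorname{supp}z_n$, or if $j$ belongs to a set $\operatorname{supp}(z_m-z_{m+1})$ which meets $\operatorname{supp}z_n$. Each $j$ is linked to finitely many $n$. Choose $\delta_j>0$ with $2\delta_j\le\eta_n$ for all those $n$.

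Since $\mathcal A$ is not confining, passing to a subsequence gives densities $g_j$ with disjoint supports $S_j$ such that
$$|g_i(A)-g_{i'}(A)|\le\delta_j\qquad(i,i'\ge j,\ A\in\mathcal A).\tag{10}$$
Choose $u_j\in X$ with $|u_j|^p=g_j$. Let $Tz=\sum z(j)u_j$, an isometric embedding of $\ell_p$, and put $x_n=Tz_n$. Choose $M_j$ with $p\lambda-\delta_jM_j^p\lambda^p\le2\delta_j$ for all $\lambda\ge0$.

Let $D$ consist of the restrictions, to all sets in $\mathcal A$, of the following vectors:

1. the vectors which vanish on every $S_j$ with $j$ odd;
2. the vectors $h+M_ju_{j+1}$, where $j$ is odd, $h$ is supported on $S_j$ and $\|h\|\le1$;
3. the vectors $x_m-x_{m+1}$.

This is an $\mathcal A$-invariant dictionary. We estimate its gains at $x_n$. Elements of the first kind have gain zero.

For $d=1_A(h+M_ju_{j+1})$, convexity gives
$$\|x_n\|^p-\|x_n-\lambda d\|^p\le\min\{p|\lambda|,\ |z_n(j)|^pg_j(A)\}-|\lambda|^pM_j^pg_{j+1}(A).$$
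If $z_n(j)=0$ the gain is zero. Otherwise it is at most $2\delta_j\le\Delta_n$, because either $g_j(A)\le2\delta_j$ or $g_{j+1}(A)>\delta_j$.

Finally let $d=1_ATw$ with $w=z_m-z_{m+1}$. We may assume that $\operatorname{supp}w$ meets $\operatorname{supp}z_n$. Let $\theta$ and $\theta'$ be the least and greatest of the numbers $g_j(A)$, $j\in\operatorname{supp}w$. The numbers $b_j=|z_n(j)|^p-|z_n(j)-\lambda w(j)|^p$ satisfy $b_j\le|z_n(j)|^p$, and $\sum b_j\le\Delta_n$ by (9). Hence
$$\|x_n\|^p-\|x_n-\lambda d\|^p=\sum_{j\in\operatorname{supp}w}g_j(A)b_j\le\theta\Delta_n+(\theta'-\theta).\tag{11}$$
By (10), $\theta'-\theta\le\eta_n$.

Thus $\sigma_1(x_n)^p\ge\|x_{n+1}\|^p-\eta_n\ge t_{n+1}^{-p}\|x_{n+1}\|^p$, and $(x_n)$ is a divergent run. □

**Remark 1.** For general $\mathcal A$ this proof uses $t_n>1$. Suppose, however, that the densities can be chosen so that, for some $\epsilon_j\to0$,
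$$|g_i(A)-g_{i'}(A)|\le\epsilon_j\max\{1-g_i(A),1-g_{i'}(A)\}\qquad(i,i'\ge j,\ A\in\mathcal A).\tag{12}$$
After passing to a subsequence we then have $\theta'-\theta\le(1-\theta)\Delta_n$ in (11). So $(x_n)$ is a divergent run of the XGA itself.

## 5. Ordered decompositions

A subset $A$ of a partially ordered set is a *lower set* if $\gamma'\le\gamma\in A$ implies $\gamma'\in A$. The order is *scattered* if it has no subset order-isomorphic to $\mathbb Q$.

**Corollary 1.** *Let $\Gamma$ be a countable partially ordered set, let $\mathcal A$ be its family of lower sets, and let $X=(\sum_{\gamma\in\Gamma}F_\gamma)_{\ell_p}$ with $F_\gamma$ nonzero, smooth and finite-dimensional.*

(a) *If $\Gamma$ is scattered and $\sum(t_n-1)<\infty$, then every run converges for every $\mathcal A$-invariant dictionary.*

(b) *If $\Gamma$ is not scattered and $p\ne2$, then the XGA has a divergent run for some $\mathcal A$-invariant dictionary.*

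**Proof.** (a) Suppose that disjoint densities $g_j$ converge uniformly on $\mathcal A$. We may take them finitely supported. Every order-convex set is a difference of two nested lower sets, so $\theta(C)=\lim g_j(C)$ exists uniformly over convex sets $C$. It vanishes on singletons.

Let $C$ be convex with $\theta(C)>0$. For $\gamma\in C$, let $C_\gamma^-$ and $C_\gamma^+$ be the convex sets of points of $C$ strictly below and strictly above $\gamma$. Put
$$L_j^\pm=\{\gamma\in C\cap\operatorname{supp}g_j:\theta(C_\gamma^\pm)=0\}.$$
The finite union $\bigcup_{\gamma\in L_j^-}(C_\gamma^-\cup\{\gamma\})$ is convex, and $\theta$ vanishes on it. By uniform convergence, $g_j(L_j^-)\to0$. Likewise $g_j(L_j^+)\to0$. Since $g_j(C)\to\theta(C)>0$, some $\gamma\in C$ has both $\theta(C_\gamma^-)>0$ and $\theta(C_\gamma^+)>0$.

Splitting repeatedly, beginning with $C=\Gamma$, produces a chain ordered like the dyadic rationals of $(0,1)$. So $\mathcal A$ is confining whenever $\Gamma$ is scattered.

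(b) Identify a chain in $\Gamma$ with $\mathbb Q\cap(0,1)$, and split it into disjoint dense sets $T_j$. Put $a_j=j/(j+1)$. For each $k\ge0$, let $g_j$ put mass $a_j^k-a_j^{k+1}$ on $T_j\cap(1-a_j^k,1-a_j^{k+1})$. A lower set $A$ cuts the chain at some $s\in[0,1]$, and
$$a_j(1-s)\le1-g_j(A)\le(1-s)/a_j.$$
Thus (12) holds with $\epsilon_j=1-a_j^2$. □

The case $\Gamma=\mathbb N$ recovers the theorem of [CDGK]. Part (a) also covers $\mathbb N$ with the reverse order, $\mathbb Z$, and all countable ordinals.

**Corollary 2.** *For $p\ne2$ the XGA has a divergent run in $L_p(0,1)$ for a dictionary closed under restriction to all intervals $(0,s)$.*

**Proof.** Repeat the proof of Corollary 1(b), with disjoint sets $T_j$ which each meet every interval in positive measure. □

## 6. The Haar basis

Restriction to a set splits $\|x\|^p$ additively. The next result shows that monotone basis projections, even those of an unconditional basis, cannot replace such projections (compare [CDGK, Remark 1]).

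**Theorem 2.** *Let $1<p<\infty$, $p\ne2$, and let $P_j$ be the partial sum projections of the Haar basis of $L_p(0,1)$ in its usual order. There is a dictionary $D$ of finite Haar sums, with $P_jD\subset\mathbb RD$ for all $j$, for which the XGA has a divergent run.*

The sets $D_j=D\cap P_jL_p$ then satisfy conditions (a)–(c) of [CDGK], with the Haar decomposition in place of the $\ell_p$-decomposition.

**Proof.** *Step 1: the curve.* Group the signs of $V$ as $H_k=\{\zeta'_{k-1},e_k,\zeta_k\}$, omitting $\zeta_0'$. We construct a curve (4) whose derivative lies, at almost every time, in the span of a single group. The device is the familiar commutator loop of control theory. For $a,b,x,y\ge0$,
$$\|ae_k+x\zeta_k+y\zeta'_k+be_{k+1}\|^p=a^p+b^p+\tfrac12\big(|x+y|^p+|x-y|^p\big).$$

Suppose that $0<a\le b$ and $x=y=0$, and put $\delta=a/2$. Move $(x,y)$ once around the square $[0,\delta]^2$. Keep the norm fixed by adjusting $a$ when $x$ varies and $b$ when $y$ varies. This is possible because the last term stays between $0$ and $2^{p-1}\delta^p$, which is half the initial value of $a^p$.

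At the successive corners that term equals $0,\delta^p,2^{p-1}\delta^p,\delta^p$. With the appropriate orientation, the loop therefore transfers the amount $|2^{p-1}-2|\delta^p$ from $a^p$ to $b^p$. Since $p\ne2$, it multiplies $a$ by a fixed factor in $(0,1)$. The coordinates are monotone along each side, so the path has length $O(\delta)$.

Repeating these loops from $a=b=2^{-1/p}$, we reach $e_{k+1}$ along a path of finite length. Its mirror image reaches $e_k$. Join the two paths and parametrize them at constant speed on $[k,k+1]$. Every operator which deletes only whole groups $H_k$ is now admissible. Take $y_n,d_n,z_n$ ($n\ge N$) from Section 4 for this curve.

*Step 2: the embedding.* Form a Cantor set in $[1/2,3/4]$ by repeatedly removing middle halves. At stage $k\ge0$ we remove $2^k$ gaps of equal length. Let $\nu$ be the distribution function of the natural Cantor measure. The proportion of these gaps lying wholly to the left of a point $s$ is at least $\nu(s)-2^{-k}$. The proportion lying wholly to its right is at least $1-\nu(s)-2^{-k}$.

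Give each cell $Y$ its own stage $k(Y)$. Take it so large that $2^{-k(Y)}\le c_n$ whenever $Y$ is used by some $d_m$ which shares a cell with $y_n$. Only finitely many $n$ are involved for each $Y$. Let $S_Y$ be the union of the gaps of that stage.

Next give each sign an integer *level*, subject to these rules:

- The signs of a cell $Y$ have distinct levels $l$, each so large that the gaps in $S_Y$ are unions of dyadic intervals of length $2^{-l}$.
- The signs of each group $H_k$ have a common level.
- For each $m$, among the signs occurring in $y_m$ or $y_{m+1}$, those of $U$ have lower levels than those of $W$, and those of $W$ have lower levels than those of $V$.

Each sign occurs in finitely many $y_m$, so we can choose the levels first in $U$, then in $W$, then in $V$.

Let $r_l$ be the sum of the $\pm1$-valued Haar functions with supports of length $2^{-l}$. Identify a sign of level $l$ in $Y$ with $|S_Y|^{-1/p}1_{S_Y}r_l$. On each gap of $S_Y$ the relevant $r_l$ are independent symmetric signs. We have thus embedded the span of all signs isometrically in $L_p(0,1)$.

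*Step 3: deleting high levels.* Let $K_l$ keep exactly the signs of level less than $l$. We claim that $G(y_n,K_ld_m)=O(c_n)$, uniformly in $l$ and $m$. We may assume $m\asymp n$. If $K_ld_m\in U$, the gain is at most $c_n$.

Otherwise $K_l$ keeps both $\varphi_m$ and $\varphi_{m+1}$. One of them is absent from $y_n$, so $B(y_n,\lambda K_ld_m)\ge c\,c_n|\lambda|^p$ for a constant $c>0$. By (5), the parts in $U$ and $W$ contribute $O(c_n)$ to $\langle Jy_n,K_ld_m\rangle$. The part in $V$ also contributes $O(c_n)$ if it is zero or, by (6), if $m\in\{n-1,n\}$. In these cases the claim follows from (1).

In the remaining case the part in $V$ is nonzero, so $K_l$ deletes no sign of $U$ or $W$ from $d_m$. Then $K_ld_m=Qd_m$ with $Q$ admissible, and Lemma 3 applies.

*Step 4: Haar projections.* On the span of the signs, each $P_j$ has the form $1_{(0,s)}K_{l+1}+1_{(s,1)}K_l$. Suppose that $d_m$ shares a cell with $y_n$, and put $\theta=(\nu(s)-c_n)_+$ and $\theta'=(1-\nu(s)-c_n)_+$.

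In every cell used by $d_m$, a proportion at least $\theta$ of the gaps lies to the left of $s$, and a proportion at least $\theta'$ lies to its right. The signs of a cell have the same joint distribution on all its gaps. On the remaining proportion we bound $|y_n|^p-|y_n-\lambda P_jd_m|^p$ by $|y_n|^p$, as in (11). This gives
$$G(y_n,P_jd_m)\le\theta\,G(y_n,K_{l+1}d_m)+\theta'G(y_n,K_ld_m)+(1-\theta-\theta')\|y_n\|^p.$$
Since $0\le1-\theta-\theta'\le2c_n$, there is a constant $C>0$ such that
$$G(z_n,P_jd_m)\le Cc_n\qquad\text{for all }j\text{ and all }m,n\ge N.\tag{13}$$

*Step 5: the run.* Choose multiples $b_m$ of single Haar functions, with disjoint supports in $(3/4,1)$ and $\|b_m\|^p=Cc_m$. Take $b_m$ later in the Haar order than every term of $d_m$. Put
$$x_n=z_n+\sum_{m\ge n}b_m,\qquad a_m=x_m-x_{m+1}=R_md_m+b_m.$$
By (9), and since $(c_m)$ decreases,
$$G(x_n,a_m)\le\Delta_n+Cc_n=\|x_n\|^p-\|x_{n+1}\|^p.$$
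Each $P_ja_m$ equals either $a_m$ or $R_mP_jd_m$. By (13), the same bound holds for all $P_ja_m$.

It remains to complete these vectors to a dictionary. Add the first two Haar functions and all Haar functions supported in $(0,1/2)$. They have gain zero, because $x_n$ vanishes on $(0,1/2)$ and is symmetrically distributed.

For each Haar function $h$ supported in $(1/2,1)$, add $h+M_h\tilde h$, where $\tilde h$ is the translate of $h$ to the left by $1/2$. Its nonzero projections are itself and $M_h\tilde h$. Its gain at $x_n$ is at most
$$\sup_\lambda\big(p\lambda\langle Jx_n,h\rangle-M_h^p|\lambda|^p\|h\|^p\big).$$
For large $n$, all signs of $y_n$ and all $b_m$ with $m\ge n$ have levels higher than that of $h$. Then $x_n$ is symmetrically distributed on each half of the support of $h$, so $\langle Jx_n,h\rangle=0$. We can therefore choose $M_h$ so that the gain is at most $Cc_n$ for every $n$.

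The resulting set $D$ is a dictionary with the required invariance, and $\sigma_1(x_n)=\|x_{n+1}\|$ for all $n\ge N$. Since $\inf\|x_n\|\ge\inf\|z_n\|>0$, this run of the XGA diverges. □

**Remark 2.** By Jones's theorem [J], the hypothesis $p\ne2$ cannot be removed from Corollary 1(b), Corollary 2 or Theorem 2.
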